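# Solvability Of Fixed Point Problems With Composed Nonlinear Operators Without Common Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_2\ne I$ be a firmly nonexpansive mapping defined on the whole of a real Hilbert space. We prove that $T_1\circ T_2$ has approximate fixed points for every continuous quasi-nonexpansive mapping $T_1$ if and only if $T_2$ is compact and has approximate fixed points. The composition has a fixed point for every such $T_1$ if and only if $T_2$ is compact and its fixed point set is nonempty and meets every line parallel to a half-line contained in it. If $T_1$ ranges only over nonexpansive mappings with a fixed point, the second criterion holds with compactness replaced by the condition that the range of $I-T_2$ has nonempty interior. We give applications to convex minimization and equilibrium problems.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and mappings go from $H$ to $H$ unless stated otherwise. We study the problem
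$$\text{find } x\in H \text{ such that } x=T_1\circ T_2x, \tag{1}$$
where

- $T_1$ is *quasi-nonexpansive*: $Fix(T_1)\neq\emptyset$ and $\|T_1x-p\|\le\|x-p\|$ for $x\in H$ and $p\in Fix(T_1)$;
- $T_2$ is *firmly nonexpansive*: $\|T_2x-T_2y\|^2\le\langle T_2x-T_2y,x-y\rangle$ for $x,y\in H$.

Sow, Djitte and El Yekheir [13] coupled (1), for self-mappings of a closed convex cone, with a convex minimization problem, and solved it by a modified Mann algorithm. Their analysis rests on the identity
$$Fix(T_1\circ T_2)=Fix(T_1)\cap Fix(T_2) \tag{2}$$
of [13, Lemma 10]. Its proof uses a common fixed point, whose existence is assumed in their convergence theorems. Without one, (2) can fail, as two different constant mappings show. Thus (1) differs from the common fixed point problem only when the latter has no solution. In that case the first thing to decide is whether (1) has one.

For nonexpansive factors there is a good theory of approximate solutions. Write
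$$\delta(T):=\inf_{x\in H}\|x-Tx\|,$$
and say that $T$ *has approximate fixed points* if $\delta(T)=0$. Bauschke [1] proved that finite compositions of metric projections always have approximate fixed points. This was extended to firmly nonexpansive factors with approximate fixed points in [3], and made quantitative in [11]. A range formula of Bauschke and Moursi gives the following statement.

**Theorem 1 ([4, Theorem 3.3])** *If $T_1$ is nonexpansive and $T_2$ is firmly nonexpansive, then $\delta(T_1\circ T_2)\le\delta(T_1)+\delta(T_2)$.*

Exact solutions are more delicate. A composition of two projections has a fixed point precisely when the distance between the two sets is attained [6]. The closed convex sets that can be strongly separated from every disjoint closed convex set were described by Gale and Klee [9] in finite dimension, and by Ernst, Théra and Zălinescu [8] in reflexive spaces. Beyond the nonexpansive class, Klee [10] showed that a noncompact closed convex set admits a continuous self-mapping without fixed points. Lin and Sternfeld [12] obtained a Lipschitz one without approximate fixed points.

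These results leave two questions about (1) unanswered.

**Question 1:** For which firmly nonexpansive $T_2$ does (1) have approximate solutions for every continuous quasi-nonexpansive $T_1$?

**Question 2:** For which firmly nonexpansive $T_2$ does it have an exact solution for every such $T_1$?

We answer both questions, and also the analogue of Question 2 for nonexpansive $T_1$. The table gives the necessary and sufficient conditions on a firmly nonexpansive $T_2:H\to H$ with $T_2\neq I$. Gale-Klee sets are defined in Section 2.

| For every $T_1$ that is | $\delta(T_1\circ T_2)=0$ | $Fix(T_1\circ T_2)\ne\emptyset$ |
|---|---|---|
| nonexpansive with a fixed point | $\delta(T_2)=0$ (known, Theorem 1) | the range of $I-T_2$ has nonempty interior and $Fix(T_2)$ is a Gale-Klee set (Theorem 11) |
| continuous and quasi-nonexpansive | $T_2$ is compact and $\delta(T_2)=0$ (Theorem 9) | $T_2$ is compact and $Fix(T_2)$ is a Gale-Klee set (Theorem 10) |

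The main step is Lemma 7. It extends the Lin-Sternfeld theorem, for bounded subsets of $H$, from noncompact convex sets to noncompact firmly nonexpansive mappings. Remark 3 shows that compactness is no longer necessary if $T_2$ is a contraction instead of a firmly nonexpansive mapping, or if $H$ is replaced by an arbitrary closed convex set.

## 2 Preliminaries

A mapping is *compact* if it sends bounded sets to relatively compact sets. The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$. A vector $u$ is a *recession direction* of $C$ if $q+su\in C$ for all $s\ge0$ and some, equivalently every, $q\in C$.

**Definition 1** *A nonempty closed convex set $C\subset H$ is a Gale-Klee set if $C+\mathbb Ru=H$ for every nonzero recession direction $u$ of $C$.*

In finite dimension these are the continuous convex sets of [9], that is, those without boundary rays or asymptotes. In the plane, a disc and a solid parabola are Gale-Klee sets, while a half-plane is not.

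**Remark 1** Let $C$ be closed, convex and unbounded, and suppose that its bounded subsets are relatively compact. Take $q,c_n\in C$ with $\|c_n\|\to\infty$. The vectors $(c_n-q)/\|c_n-q\|$ have a cluster point $u$, which is a nonzero recession direction. Since $C+\mathbb Ru$ is $\sigma$-compact, such a set cannot be a Gale-Klee set when $\dim H=\infty$.

We use standard facts from [2]. A firmly nonexpansive $T$ is monotone and nonexpansive, $I-T$ is firmly nonexpansive too, and
$$\langle x-Tx,Tx-c\rangle\ge0,\qquad x\in H,\ c\in Fix(T). \tag{3}$$
If $T$ is nonexpansive and $A=I-T$, then
$$\|Ax-Az\|^2\le2\langle Ax-Az,x-z\rangle,\qquad x,z\in H. \tag{4}$$
We call $I-T$ *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 2 (Browder; see [2])** *If $T$ is nonexpansive, then $I-T$ is demiclosed at $0$. In particular, $T$ has a fixed point if $x_n-Tx_n\to0$ for some bounded sequence $\{x_n\}$.*

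The function in the next lemma, and the way we use it, come from the argument of Brézis and Haraux [5].

**Lemma 3** *Let $T$ be nonexpansive with $Fix(T)\ne\emptyset$, and let $A=I-T$.*

*(i) A vector $u$ is a recession direction of $Fix(T)$ if and only if $\langle Ax,u\rangle\le0$ for all $x$.*

*(ii) The lower semicontinuous convex function $\varphi_T(a):=\sup_x\langle a-Ax,x\rangle$ is finite on the range of $A$.*

**Proof.** For $q\in Fix(T)$, (4) gives $\|Ax\|^2\le2\langle Ax,x-q\rangle$. Replacing $q$ by $q+su$ and letting $s\to\infty$ proves necessity in (i). Taking $x=q+su$ proves sufficiency. For (ii), put $w=Az-Ax$. By (4),
$$\langle w,x\rangle\le\langle w,z\rangle-\tfrac12\|w\|^2\le\tfrac12\|z\|^2. \qquad ■$$

**Lemma 4** *Let $F$ be firmly nonexpansive. If $Fv_n\to0$ whenever $v_n\rightharpoonup0$, then $F$ is compact.*

**Proof.** Every bounded sequence has a subsequence $x+v_n$ with $v_n\rightharpoonup0$. Put $w_n=F(x+v_n)$. For $s>0$, monotonicity gives
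$$\langle w_n-F((1+s)v_n),\,x-sv_n\rangle\ge0.$$
Hence $s\limsup\langle w_n,v_n\rangle\le\|x\|\sup\|w_n\|$. As $s$ is arbitrary, $\limsup\langle w_n,v_n\rangle\le0$. Now $\|w_n-Fx\|^2\le\langle w_n-Fx,v_n\rangle$ shows that $w_n\to Fx$. ■

The following lemma is close to the results of [8]. We include a proof.

**Lemma 5** *Let $C\ne H$ be a Gale-Klee set, let $\sigma(e)=\sup_{c\in C}\langle e,c\rangle$, and let $D=\{e:\sigma(e)<\infty\}$. If the supremum is attained for every $e\in D$, then $D$ has nonempty interior.*

**Proof.** We may assume that $0\in C$. The set $Q=\{\sigma\le1\}$ is closed and convex, and $Q\neq\{0\}$ because $C\ne H$. The functions
$$\sigma_n(e)=\sup\{\langle e,c\rangle:c\in C,\ \|c\|\le n\}$$
are continuous, and the closed sets $\{\sigma\le\sigma_n\}$ cover $Q$. By Baire's theorem in $Q\setminus\{0\}$, there are $n$ and an open set $V\not\ni0$ meeting $Q$ such that $\sigma=\sigma_n$ on $Q\cap V$. Multiplying a point of $Q\cap V$ by a number slightly below $1$, we get $e_0\in Q\cap V$ with $\sigma_n(e_0)<1$. Shrink $V$ around $e_0$ so that $\sigma_n<1$ on $V$.

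Suppose that $e_0$ is not interior to $Q$. Choose $z\notin Q$ so close to $e_0$ that $e=P_Qz\in V$, and put $u=z-e\ne0$. Then $e$ maximizes $\langle u,\cdot\rangle$ on $Q$, and $\sigma(e)<1$.

For each $f\in D$ we have $e+tf\in Q$ for small $t>0$, so $\langle u,f\rangle\le0$. Since $C$ is the intersection of the half-spaces $\{\langle f,\cdot\rangle\le\sigma(f)\}$ with $f\in D$, the vector $u$ is a recession direction of $C$. Also $\langle u,e\rangle=0$, because $e\in D$ and $0\in Q$. So the nonzero functional $\langle e,\cdot\rangle$ is bounded above on $C+\mathbb Ru=H$, which is impossible. ■

**Lemma 6** *Let $T_1$ be continuous and quasi-nonexpansive, and let $T_2$ be firmly nonexpansive. Let $p\in Fix(T_1)$, $q\in Fix(T_2)$, $d=\|p-q\|$ and $B=I-T_2$. Assume that $T_2$ is compact or that $T_1$ is nonexpansive. Then for every $t\in(0,1)$ there is $x\in H$ with*
$$x=p+t(T_1\circ T_2x-p),\qquad \|x-T_1\circ T_2x\|\le d\sqrt{\frac{1-t}{1+t}}. \tag{5}$$
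*It satisfies*
$$\|Bx\|\le2d,\qquad \langle Bx,c\rangle\le\langle Bx,T_2x\rangle\le\langle Bx,p\rangle\quad\text{for all } c\in Fix(T_2), \tag{6}$$
*and $Bx\ne0$ unless $x=p$.*

**Proof.** For any $x\in H$, (3) gives
$$\begin{aligned}\|T_2x-p\|^2-\|x-p\|^2&=-\|Bx\|^2+2\langle Bx,p-T_2x\rangle\\&\le-\|Bx\|^2+2\langle Bx,p-q\rangle\le d^2.\end{aligned} \tag{7}$$
Therefore $x\mapsto p+t(T_1\circ T_2x-p)$ maps the closed ball with centre $p$ and radius $td/\sqrt{1-t^2}$ into itself. It has a fixed point $x$ there, by Schauder's theorem or Banach's theorem. Since $x-T_1\circ T_2x=-\frac{1-t}{t}(x-p)$, we get (5).

Moreover $\|x-p\|\le t\|T_2x-p\|$. This proves the last assertion and shows that the left side of (7) is nonnegative. Then (6) follows from (7) and (3). ■

## 3 Main Results

Our first result is a converse of Schauder's theorem for firmly nonexpansive mappings. The idea of working on an infinite fan of triangles is due to Lin and Sternfeld [12]. The new difficulty is that $F$ may collapse much of the fan, and the position of a point must be read from its image under $F$.

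**Lemma 7** *Let $F$ be firmly nonexpansive and not compact, with $F0=0$. Let $e\in H$ and $\rho>0$. Then there is a bounded Lipschitz mapping $\Phi:H\to\{e\}^\perp$ such that $\Phi y=0$ for $\|y\|\ge\rho$ and $\delta(\Phi\circ F)>0$.*

**Proof.** The argument has five steps.

**Step 1: An orthonormal sequence.** By Lemma 4, there are $b,R>0$ and $v_j\rightharpoonup0$ with $\|v_j\|\le R$ and $\|Fv_j\|\ge2b$. Inductively, let $u_n$ be the orthogonal projection of $v_j$ onto $\{e,u_1,\dots,u_{n-1}\}^\perp$, with $j$ so large that $\|u_n-v_j\|\le b$. Then $\|Fu_n\|\ge b$. The vectors $e_n=u_n/\|u_n\|$ are orthonormal and orthogonal to $e$. By monotonicity and firm nonexpansiveness,
$$\langle F(Re_n),e_n\rangle\ge\langle Fu_n,e_n\rangle\ge b^2/R.$$
It suffices to prove the lemma for $F(4R\,\cdot)/(4R)$ and $\rho/(4R)$, and then to rescale $\Phi$. So we may assume that, for some $c\in(0,\frac14]$,
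$$\langle F(e_n/4),e_n\rangle\ge c,\qquad n\ge1. \tag{8}$$
Fix $\eta=\min\{c/30,\rho/6\}$ and $\varepsilon=\eta^2/10$. Note that $2\varepsilon<\eta/2$.

**Step 2: The fan.** For $n\ne m$, let $\Delta_{nm}$ be the triangle with vertices $0,e_n,e_m$. Call a set of three indices *bad* if it can be written as $\{k,n,m\}$ with $|\langle Fv,e_k\rangle|>\varepsilon$ for some $v\in\Delta_{nm}$.

Each triangle has an $\varepsilon/2$-net of $N$ points, with $N$ independent of $n,m$, and $\|Fv\|\le1$ on it. By Bessel's inequality, at most $4N/\varepsilon^2$ indices $k$ can occur for a given pair $n,m$. Thus any $l$ indices contain only $O(l^2)$ bad triples, and no infinite set has all its triples bad. By Ramsey's theorem, after passing to a subsequence, no triple is bad.

Define $\gamma:[1,\infty)\to H$ by $\gamma(n+s)=(1-s)e_n+se_{n+1}$ for $s\in[0,1]$, and put
$$\Delta=\{s\gamma(t):0\le s\le1,\ t\ge1\}.$$
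The curve $\gamma$ is Lipschitz, and $\gamma(t)$ is a convex combination of the $e_k$ with $|k-t|<1$. In particular, $\gamma(t)\perp\gamma(t')$ if $|t-t'|\ge2$. Since no triple is bad,
$$|\langle F(s\gamma(t)),e_k\rangle|\le\varepsilon\qquad\text{if } 0\le s\le 1 \text{ and } |k-t|\ge1. \tag{9}$$
For an integer $t=n$, this follows by using $\Delta_{nm}$ with any $m\notin\{n,k\}$.

Write $\gamma(t)=(1-s)e_n+se_m$ with $m\ne n$ and $0\le s\le\frac12$. The vector $w=\gamma(t)-e_n/4=(\frac34-s)e_n+se_m$ has norm at most $1$. Monotonicity, (8) and (9) give
$$\|F\gamma(t)\|\ge\langle F\gamma(t),w\rangle\ge\langle F(e_n/4),w\rangle\ge\frac c4-\frac\varepsilon2\ge6\eta. \tag{10}$$

**Step 3: Reading the position from the image.** Let
$$W=\{y:\|y\|>3\eta/2,\ \operatorname{dist}(y,F(\Delta))<2\varepsilon\},\qquad b_k(y)=\max\{0,\langle y,e_k\rangle-3\varepsilon\}.$$
Take $y\in W$ and any $u=s\gamma(t)\in\Delta$ with $\|y-Fu\|<2\varepsilon$. By (9), $b_k(y)=0$ for $|k-t|\ge1$. Also $\|Fu\|\ge\eta$, so
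$$s\langle Fu,\gamma(t)\rangle\ge\|Fu\|^2\ge10\varepsilon.$$
Hence $\langle y,\gamma(t)\rangle>8\varepsilon$, and $b_j(y)>5\varepsilon$ for some $j$. The function
$$h(y)=\frac{\sum_kk\,b_k(y)}{\sum_kb_k(y)}$$
is therefore defined on $W$, and for every $t$ as above,
$$|h(y)-t|<1. \tag{11}$$

Let $y'\in W$ with $\|y-y'\|<\varepsilon$. Then $b_j(y')>0$. At both $y$ and $y'$ we thus have, with $b_0=0$,
$$h=j+\frac{b_{j+1}-b_{j-1}}{b_{j-1}+b_j+b_{j+1}}.$$
The numerator is $2$-Lipschitz, the denominator is $3$-Lipschitz and exceeds $5\varepsilon$ at $y$, and the quotient has modulus at most $1$. Consequently,
$$|h(y)-h(y')|\le\|y-y'\|/\varepsilon\qquad\text{if } y,y'\in W,\ \|y-y'\|<\varepsilon. \tag{12}$$

**Step 4: Definition of $\Phi$.** Write $r=\|y\|/\eta$ and $\kappa(s)=\min\{1,\max\{0,s\}\}$. Suppose that $\operatorname{dist}(y,F(\Delta))<2\varepsilon$. If $r\le2$, put $\mu=\tau=1$. If $r>2$, then $y\in W$, and we put
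$$\mu=1-\kappa(1-|r-3|)\,\kappa(h(y)-4),\qquad \tau^*=\max\{1,\,h(y)-4+8\kappa(r-4)\},$$
with $\tau=1$ for $r\le3$ and $\tau=\tau^*$ for $r>3$. Define
$$\Phi y=\chi(y)\,\kappa(6-r)\,\mu\,\gamma(\tau),\qquad \chi(y)=\kappa\big(1-\operatorname{dist}(y,F(\Delta))/\varepsilon\big).$$
For all other $y$, put $\Phi y=0$. Then $\Phi$ maps $H$ into $\Delta\subset\{e\}^\perp$ and vanishes for $\|y\|\ge6\eta$, hence for $\|y\|\ge\rho$.

The formulas for $\mu$ and $\tau^*$ make sense on all of $W$, and there
$$\mu\gamma(\tau)=\mu e_1+\kappa(r-3)\big(\gamma(\tau^*)-e_1\big). \tag{13}$$
This is clear for $r\le3$, and for $r\ge4$, where $\mu=1$. For $3<r<4$, either $h(y)\le5$ and $\tau^*=1$, or $h(y)>5$ and $\mu=r-3$.

Since $\Phi$ is bounded, it is enough to check the Lipschitz condition for $\|y-y'\|<\varepsilon$. We may suppose that $\chi$ is nonzero at one of the two points. Then both lie at distance less than $2\varepsilon$ from $F(\Delta)$. If both have $r\le2$, then $\Phi=\chi e_1$ at both. Otherwise both belong to $W$, and (12) and (13) give a uniform Lipschitz bound.

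**Step 5: The displacement.** Let $u=s\gamma(t)\in\Delta$ and $y=Fu$, so that $\chi(y)=1$. We claim that $\|u-\Phi y\|\ge\eta$.

If $r\le5$ and $\mu=1$, then $\Phi y=\gamma(\tau)$. By (10),
$$\|u-\Phi y\|\ge\|Fu-F\gamma(\tau)\|\ge6\eta-5\eta=\eta.$$
If $\mu<1$, then $2<r<4$ and $h(y)>4$, so $\tau\le h(y)-3<t-2$ by (11). If $r>5$, then $\tau=h(y)+4>t+3$. In these last two cases $\Phi y\perp u$, and
$$\|u-\Phi y\|\ge\|u\|\ge\|y\|>2\eta.$$
This proves the claim.

Finally, let $L$ be a Lipschitz constant of $\Phi$, let $x\in H$, and put $u=\Phi Fx\in\Delta$. Then
$$\eta\le\|u-\Phi Fu\|=\|\Phi Fx-\Phi Fu\|\le L\|x-\Phi Fx\|.$$
Hence $\delta(\Phi\circ F)\ge\eta/L$. ■

**Remark 2** Let $K\ni0$ be bounded, closed, convex and not compact, and take $F=P_K$. For $y\in K$,
$$\delta(\Phi\circ P_K)\le\|\Phi y-\Phi P_K\Phi y\|\le L\|y-P_K\Phi y\|.$$
So $P_K\circ\Phi$ is a Lipschitz self-mapping of $K$ without approximate fixed points. This is the theorem of [12] for such sets.

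The next theorem turns $\Phi$ into a quasi-nonexpansive mapping.

**Theorem 8** *Let $T_2:H\to H$ be firmly nonexpansive, not compact, and different from $I$. Then there are a Lipschitz mapping $T_1$, a point $p$ and $\theta\in(0,1)$ such that*
$$\|T_1y-p\|\le\theta\|y-p\|,\qquad y\in H, \tag{14}$$
*and $\delta(T_1\circ T_2)>0$. In particular, $T_1$ is quasi-nonexpansive and $I-T_1$ is demiclosed at $0$.*

**Proof.** Choose $x_0$ with $y_0:=T_2x_0\ne x_0$, and write $x_0-y_0=de$ with $d>0$ and $\|e\|=1$. Apply Lemma 7 to $Fu=T_2(x_0+u)-y_0$, with this $e$ and $\rho=d/2$. Let $M>0$ bound $\|\Phi\|$, and set
$$\Lambda=\frac{M^2}{d},\qquad p=x_0+\Lambda e,\qquad \theta=\frac{\sqrt{\Lambda^2+M^2}}{\Lambda+d/2}.$$
Then $\theta<1$, $\Lambda/\theta\le\Lambda+d/2$ and $\|p-y_0\|=\Lambda+d$. Define the Lipschitz mapping
$$T_1y=p-\min\{\theta\|y-p\|,\Lambda\}\,e+\Phi(y-y_0).$$
If $\|y-y_0\|\ge d/2$, the last term vanishes and (14) holds. Otherwise $\|y-p\|>\Lambda+d/2$. Since $\Phi$ has values in $\{e\}^\perp$, we then have
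$$\|T_1y-p\|\le\sqrt{\Lambda^2+M^2}\le\theta\|y-p\|.$$
This proves (14). It follows that $Fix(T_1)=\{p\}$ and $\|y-T_1y\|\ge(1-\theta)\|y-p\|$, which gives the last sentence of the theorem.

Now let $x\in H$ and $y=T_2x$.

**Case I.** Suppose that $\theta\|y-p\|\ge\Lambda$. Then $T_1y=x_0+\Phi F(x-x_0)$, so $\|x-T_1y\|\ge\delta(\Phi\circ F)$.

**Case II.** Suppose that $s:=\theta\|y-p\|<\Lambda$. Then $\|y-p\|<\Lambda+d/2$, so $\|y-y_0\|>d/2$ and $T_1y=x_0+(\Lambda-s)e$. Since $T_2$ is nonexpansive,
$$\Lambda+d\le\|y_0-y\|+\|y-p\|\le\|x_0-x\|+\frac s\theta\le\|x-T_1y\|+\Lambda-s+\frac s\theta.$$
As $s/\theta-s\le\Lambda/\theta-\Lambda\le d/2$, we get $\|x-T_1y\|\ge d/2$.

Hence $\delta(T_1\circ T_2)\ge\min\{\delta(\Phi\circ F),d/2\}>0$. ■

We can now answer Question 1.

**Theorem 9** *For a firmly nonexpansive $T_2:H\to H$, the following are equivalent:*

*(i) $\delta(T_1\circ T_2)=0$ for every continuous quasi-nonexpansive $T_1$;*

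*(ii) $\delta(T_1\circ T_2)=0$ for every Lipschitz quasi-nonexpansive $T_1$ with $I-T_1$ demiclosed at $0$;*

*(iii) either $T_2=I$, or $T_2$ is compact and $\delta(T_2)=0$.*

**Proof.** Clearly (i) implies (ii). The choice $T_1=I$ and Theorem 8 show that (ii) implies (iii).

Assume (iii). The case $T_2=I$ is trivial, so let $T_2$ be compact. Take $z\in H$ and put $v=z-T_2z$. The mapping $T_2(\cdot+v)$ is compact and firmly nonexpansive, and it fixes $T_2z$. Lemma 6 gives points $x_n$ with $x_n-T_1\circ T_2(x_n+v)\to0$. Evaluating the displacement at $x_n+v$ yields $\delta(T_1\circ T_2)\le\|v\|$. Since $z$ is arbitrary, $\delta(T_1\circ T_2)\le\delta(T_2)=0$. ■

The answer to Question 2 also involves the shape of $Fix(T_2)$.

**Theorem 10** *For a firmly nonexpansive $T_2:H\to H$, the following are equivalent:*

*(i) $Fix(T_1\circ T_2)\ne\emptyset$ for every continuous quasi-nonexpansive $T_1$;*

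*(ii) $Fix(T_1\circ T_2)\ne\emptyset$ for every Lipschitz quasi-nonexpansive $T_1$ with $I-T_1$ demiclosed at $0$;*

*(iii) either $T_2=I$, or $T_2$ is compact and $Fix(T_2)$ is a Gale-Klee set.*

*If $\dim H<\infty$, condition (iii) says just that $Fix(T_2)$ is a Gale-Klee set. If $\dim H=\infty$, it says that $T_2=I$, or that $T_2$ is compact with a nonempty bounded fixed point set.*

**Proof.** Put $C=Fix(T_2)$ and $B=I-T_2$. The reformulation of (iii) is immediate in finite dimension, and follows from Remark 1 in infinite dimension. Clearly (i) implies (ii).

Assume (ii). By Theorem 8, $T_2=I$ or $T_2$ is compact. The choice $T_1=I$ shows that $C\ne\emptyset$. Let $u$ be a unit recession direction of $C$, let $z\in H$, and define
$$T_1y=z+\|y-z\|u. \tag{15}$$
This mapping is nonexpansive and fixes $z$, so it is admissible in (ii) by Lemma 2. Thus there are $x,y$ with $x=T_1y$ and $y=T_2x$. By Lemma 3(i),
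$$0\ge\langle x-y,u\rangle=\|y-z\|-\langle y-z,u\rangle.$$
This forces $y-z=\|y-z\|u$, that is, $y=x$. So $x\in C$ and $z\in C+\mathbb Ru$. Hence $C$ is a Gale-Klee set, and (iii) holds.

Assume (iii). Again we may suppose that $T_2$ is compact. Let $T_1$ be continuous and quasi-nonexpansive. Fix $p,q,d$ as in Lemma 6, and let $x_n$ be the points it gives for a sequence $t_n\to1$.

**Case I.** Suppose that $\{x_n\}$ has a bounded subsequence. Along a further subsequence $T_2x_n$ converges, and hence so does $T_1\circ T_2x_n$. By (5), $x_n$ converges along it to a fixed point of $T_1\circ T_2$.

**Case II.** Suppose that $\|x_n\|\to\infty$. We derive a contradiction. For large $n$, put
$$w_n=\frac{Bx_n}{\|Bx_n\|},\qquad u_n=\frac{x_n-q}{\|x_n-q\|}.$$
By (6), $0\le\langle w_n,T_2x_n-q\rangle\le d$, and so $0\le\langle w_n,x_n-q\rangle\le3d$. Thus $\langle w_n,u_n\rangle\to0$ and $\langle Bx_n,u_n\rangle\to0$.

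Fix $s>0$. Since $B$ is firmly nonexpansive and $Bq=0$, for large $n$ we have
$$\|B(q+su_n)\|^2\le s\langle B(q+su_n),u_n\rangle\le s\langle Bx_n,u_n\rangle\to0. \tag{16}$$
Taking $s=1$ and using the compactness of $T_2$, we may assume that $u_n$ converges in norm to a unit vector $u$. By (16), $q+su\in C$ for all $s>0$, so $C+\mathbb Ru=H$. Moreover,
$$\varepsilon_n:=|\langle w_n,u\rangle|+1/n\to0.$$
Given $z\in H$, choose $s\in\mathbb R$ with $p+z+su\in C$. By (6), $\langle w_n,z\rangle\le|s|\varepsilon_n$. The uniform boundedness principle now shows that $\{w_n/\varepsilon_n\}$ is bounded. This contradicts $\|w_n\|=1$. ■

When $T_1$ is nonexpansive, compactness gives way to a condition on the range of $I-T_2$.

**Theorem 11** *For a firmly nonexpansive $T_2:H\to H$, the following are equivalent:*

*(i) $Fix(T_1\circ T_2)\ne\emptyset$ for every nonexpansive $T_1$ with $Fix(T_1)\ne\emptyset$;*

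*(ii) either $T_2=I$, or the range of $I-T_2$ has nonempty interior and $Fix(T_2)$ is a Gale-Klee set.*

**Proof.** We may suppose that $T_2\ne I$. Put $C=Fix(T_2)$ and $B=I-T_2$.

**Step 1: (i) implies (ii).** The mappings $I$ and (15) are nonexpansive, so the preceding proof shows that $C$ is a Gale-Klee set. Let $\sigma$ and $D$ be as in Lemma 5.

Take $e\in D\setminus\{0\}$ and $\beta\in\mathbb R$, and let $E=\{z:\langle e,z\rangle\ge\beta\}$. By (i) there is $x=P_ET_2x$, and then $Bx=te$ for some $t\ge0$. If $t=0$, then $x\in C\cap E$. If $t>0$, then $T_2x\notin E$, and (3) gives $\sigma(e)\le\langle e,T_2x\rangle<\beta$.

The choice $\beta=\sigma(e)$ forces $t=0$, so the supremum $\sigma(e)$ is attained. By Lemma 5, $D$ has nonempty interior. The choice $\beta>\sigma(e)$ forces $t>0$, so a positive multiple of $e$ belongs to $B(H)$.

Consider the closed convex sets $D_n=\{\varphi_{T_2}\le n\}$. Since $0\in B(H)$, Lemma 3(ii) and the last observation give $D\subset\bigcup_n nD_n$. By Baire's theorem, some $D_n$ has nonempty interior. If $a$ is an interior point of $D_n$, then for some $\varepsilon>0$,
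$$\varepsilon\|x\|+\langle a-Bx,x\rangle\le n,\qquad x\in H.$$
For $t\in(0,1)$, the solution of $x_t=t(T_2x_t+a)$ satisfies $a-Bx_t=(1/t-1)x_t$. Hence $\|x_t\|\le n/\varepsilon$. Letting $t\to1$ and applying Lemma 2 to $T_2+a$, we obtain $a\in B(H)$. So $B(H)$ has nonempty interior.

**Step 2: (ii) implies (i).** Let $T_1$ be nonexpansive and let $p\in Fix(T_1)$. By Lemma 3(ii), the convex set
$$Z=\{\varphi_{T_1}<\infty\}+\{\varphi_{T_2}<\infty\}$$
contains the ranges of $I-T_1$ and $I-T_2$. In particular, it has nonempty interior.

If $0$ is not interior to $Z$, there is $u\ne0$ with $\langle z,u\rangle\le0$ on $Z$. By Lemma 3(i), $u$ is a recession direction of both $Fix(T_1)$ and $C$. Since $C$ is a Gale-Klee set, $p+su\in C$ for some $s$, and hence for all larger $s$. For large $s$ this point is fixed by both $T_1$ and $T_2$.

If $0$ is interior to $Z$, take $x_n$ from Lemma 6 with $t_n\to1$. Put
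$$y_n=T_2x_n,\qquad r_n=x_n-T_1y_n,\qquad m_n=y_n-T_1y_n=r_n-Bx_n.$$
By (5) and (6), $r_n\to0$, $\langle r_n,x_n-p\rangle\le0$, and the sequences $\{Bx_n\}$ and $\{m_n\}$ are bounded. Let $z=z_1+z_2\in Z$ with $\varphi_{T_i}(z_i)<\infty$. Adding
$$\langle z_1-m_n,y_n\rangle\le\varphi_{T_1}(z_1)\quad\text{and}\quad\langle z_2-Bx_n,x_n\rangle\le\varphi_{T_2}(z_2),$$
we obtain
$$\langle z,x_n\rangle\le\varphi_{T_1}(z_1)+\varphi_{T_2}(z_2)+\langle z_1-m_n,Bx_n\rangle+\langle r_n,p\rangle.$$
The right side is bounded in $n$, and $Z$ is a neighbourhood of $0$. By the uniform boundedness principle, $\{x_n\}$ is bounded. Lemma 2 gives a fixed point of $T_1\circ T_2$. ■

For example, when $\dim H=\infty$, the mapping $T_2=\frac12I$ satisfies the conditions of Theorem 11 but not those of Theorem 9.

**Remark 3** The necessity of compactness in Theorems 9 and 10 depends both on firm nonexpansiveness and on the domain. Let $\{e_n\}$ be the standard basis of $\ell_2$, and let $Y$ be the union of the segments $[0,e_n]$.

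Every continuous $f:Y\to Y$ has a fixed point. Indeed, if $f(0)\ne0$, choose $n$ with $\langle f(0),e_n\rangle>0$. The function $s\mapsto\langle f(se_n),e_n\rangle$ has a fixed point $s\in(0,1]$, and then $f(se_n)=se_n$. Consequently, if $T_2$ is continuous with values in $Y$, then $T_2\circ T_1$, and hence $T_1\circ T_2$, has a fixed point for every continuous $T_1$. This applies to the following two noncompact mappings.

(i) For $c\in(0,1)$, let $T_2x=c\sum_n\max\{0,\frac12-\|x-e_n\|\}e_n$ on $\ell_2$. The summands have disjoint supports, so $T_2$ is a contraction with the arbitrarily small constant $c$.

(ii) On $K=\{x\in\ell_2:x_n\ge0,\ \sum_nx_n\le1\}$, let $T_2x=\sum_n\max\{0,x_n-\frac12\}e_n$. This is a firmly nonexpansive self-mapping of $K$. Here $T_1$ ranges over the continuous self-mappings of $K$.

## 4 Application to Minimization and Equilibrium Problems

In this section $T:H\to H$ is quasi-nonexpansive. We use the fact that $T_2\circ T$ has a fixed point exactly when $T\circ T_2$ has one.

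**Problem 1** *Given a proper lower semicontinuous convex function $g:H\to(-\infty,+\infty]$, find $y\in H$ such that*
$$y=\operatorname*{argmin}_{z\in H}\Big\{g(z)+\tfrac12\|z-Ty\|^2\Big\}.$$

Every minimizer of $g$ that is fixed by $T$ is a solution, but Problem 1 may be solvable when no such minimizer exists.

**Theorem 12** *Let $\dim H=\infty$, and let $g$ in Problem 1 be nonconstant. Problem 1 is solvable for every continuous quasi-nonexpansive $T$ if and only if all the sublevel sets $\{g\le\beta\}$, $\beta\in\mathbb R$, are compact.*

**Proof.** Let $J_\lambda=(I+\lambda\partial g)^{-1}$. Problem 1 reads $y=J_1Ty$, and $Fix(J_1)=\operatorname{argmin}g\ne H$. By Theorem 10, it is solvable for every such $T$ if and only if $J_1$ is compact and $\operatorname{argmin}g$ is nonempty and bounded.

If the sublevel sets are compact, then $\operatorname{argmin}g$ is nonempty and compact. For a minimizer $q$, the inequality $g(J_1x)\le g(q)+\frac12\|x-q\|^2$ shows that $J_1$ is compact.

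Conversely, suppose that $J_1$ is compact and $\operatorname{argmin}g$ is nonempty and bounded. The identity
$$J_\lambda x=J_1\big(J_\lambda x+(x-J_\lambda x)/\lambda\big)$$
shows that every $J_\lambda$ is compact. On $S=\{g\le\beta\}$ we have $\|x-J_\lambda x\|^2\le2\lambda(\beta-\min g)$. Letting $\lambda\to0$, we see that bounded subsets of $S$ are relatively compact. If $S$ were unbounded, it would have a nonzero recession direction by Remark 1. This is impossible, because all nonempty sublevel sets of $g$ have the same recession directions. Thus $S$ is compact. ■

Next, let $K\subset H$ be nonempty, closed and convex. Let $G:K\times K\to\mathbb R$ satisfy, for all $x,y,z\in K$:

- $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;
- $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- $G(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(G)=\{y\in K:G(y,z)\ge0\text{ for all }z\in K\}$.

**Problem 2** *Find $y\in K$ such that $G(y,z)+\langle y-Ty,z-y\rangle\ge0$ for all $z\in K$.*

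**Theorem 13** *Let $\dim H<\infty$, and let $K$ and $G$ be as above. Problem 2 is solvable for every continuous quasi-nonexpansive $T:H\to H$ if and only if $EP(G)$ is a Gale-Klee set.*

**Proof.** By [7], for each $x\in H$ there is a unique $y=T_2x\in K$ such that $G(y,z)+\langle y-x,z-y\rangle\ge0$ for all $z\in K$. Moreover, $T_2$ is firmly nonexpansive and $Fix(T_2)=EP(G)$. Problem 2 reads $y=T_2Ty$, so Theorem 10 applies. ■

Our last result shows that the Lipschitz constant $1$ in Theorem 1 cannot be raised at all in infinite dimension, even for quasi-nonexpansive mappings.

**Theorem 14** *Let $K\ne H$ be a closed convex set containing a bounded subset that is not relatively compact. For every $\varepsilon>0$ there is a $(1+\varepsilon)$-Lipschitz quasi-nonexpansive $T:H\to H$, with $I-T$ demiclosed at $0$, such that $\delta(T\circ P_K)>0$.*

**Proof.** Let $T_1$ be given by Theorem 8 for $T_2=P_K$, and put $T=(1-\lambda)I+\lambda T_1$. For small $\lambda>0$, $T$ is $(1+\varepsilon)$-Lipschitz and satisfies (14) with the constant $1-\lambda+\lambda\theta<1$.

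Given $x$, put $y=P_Kx$ and $x'=y+(x-y)/\lambda$. Then $P_Kx'=y$ and $x-Ty=\lambda(x'-T_1P_Kx')$. Hence $\delta(T\circ P_K)\ge\lambda\,\delta(T_1\circ P_K)>0$. ■

## 5 Open Problems

Our characterizations concern mappings defined on a whole Hilbert space. We leave three questions open.

(i) What replaces compactness in Theorems 9 and 10 for self-mappings of a closed convex set, in particular of a cone as in [13]? By Remark 3, the answer for general convex sets must be different.

(ii) For a given $T_2$, what is the infimum of the Lipschitz constants of the mappings $T_1$ in Theorem 8?

(iii) Which of the characterizations remain true for resolvents of $m$-accretive operators in uniformly convex Banach spaces?
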